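\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Matchings of Prescribed Sizes and Latin Fillings\\
of Young Diagrams, up to an Additive Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a simple bipartite graph with specified degrees can include
disjoint matchings of specified sizes. This problem extends Ryser's maximum
term rank problem. Its special cases include (A) the wide partition conjecture
for free matroids and (B) the Latin tableau conjecture. We prove both
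conjectures up to an additive logarithmic term in the number of colours. For
(A), if $\lambda$ is a wide partition with $p$ distinct part sizes, then its
diagram can be filled, with no repetition in a row or column, so that row $i$
uses only the numbers $1,\dots,\lambda_i+4\lceil\log_2p\rceil$. Arbitrary lists
of this size also suffice. For (B), every Young diagram fitting in a
$\Delta\times\Delta$ square has a proper colouring in which, for every $r$, the
first $r+4\lceil\log_2\Delta\rceil+4$ colours cover at least as many cells as
any $r$ colours could. The second result extends to all bipartite degree
sequences. The proofs construct a log-submodular fractional solution, whose
monotonicity allows it to be rounded by network flows. The exact conjectures
remain open.
\end{abstract}

\section{Introduction}

Many graph problems come in two forms. In the subgraph form an initial graph is
given, while in the synthesis form only the degrees are given and the graph may
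be chosen. B\'erczi and Frank \cite{BF} used supermodular functions to solve
problems of both kinds. They characterized the digraphs having $k$ disjoint
branchings of prescribed sizes. They also extended Ryser's theorem \cite{Ryser}
on the largest matching in a simple bipartite graph (bigraph) with specified
degrees. The analogue of their first result for bipartite matchings is
{\bf NP}-complete already for $k=2$ (see \cite{BF,Palvolgyi}). This leaves a
question lying between their two theorems. {\it When is there a simple bigraph
with specified degrees that includes $k$ disjoint matchings of sizes
$\mu_1,\dots,\mu_k$?}

Let $m_S$ and $m_T$ be the degrees on the two sides $S$ and $T$, each with sum
$\gamma$. Counting edges gives the necessary condition
\begin{equation}\label{eq:cond}
\wt m_S(X)+\wt m_T(Y)-|X||Y|+\sum_{t=1}^k(\mu_t-|X|-|Y|)^+\le\gamma
\quad\text{for all }X\subseteq S,\ Y\subseteq T .
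\end{equation}
For $k=0$ this is the Gale--Ryser condition, and for $k=1$ it is the condition
in Ryser's theorem.

The sufficiency of \eqref{eq:cond} would settle two conjectures from the paper
of Chow, Fan, Goemans and Vondr\'ak \cite{CFGV}. If $m_S$ is a partition
$\lambda$ and $m_T$ is its conjugate $\lambda'$, then the bigraph is unique,
and its edges are the cells of the Young diagram of $\lambda$. A partition is
{\bf wide} if each partition formed by some of its parts dominates its own
conjugate. The {\bf wide partition conjecture} of Chow and Taylor generalizes
Rota's basis conjecture. For free matroids, the only case considered here, it
asserts that the diagram of a wide partition can be filled so that row $i$ is a
permutation of $1,\dots,\lambda_i$ and no column has a repeated entry. The more
general {\bf Latin tableau conjecture} asserts that every Young diagram has a
colouring, with no colour repeated in a row or column, in which the first $r$
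colours cover the maximum possible number of cells simultaneously for all $r$.

The published results concern special shapes or the first few colours. The wide
partition conjecture was proved for two distinct part sizes in \cite{CFGV}, for
three by Allsop, Kotlar and Wanless \cite{AKW}, and for some further families
in \cite{Daugherty}. Aharoni, Berger, Guo and Kotlar \cite{ABGK} proved a weaker
dual statement on covers. Chow and Tiefenbruck \cite{CT} proved the Latin
tableau conjecture for the first four colours, and checked it for the diagrams
inside a $12\times12$ square. For an arbitrary wide partition, greedy colouring
from the shortest row upwards uses entries up to $2\lambda_i-1$ in row $i$.

We prove the following.

\medskip\noindent{\bf (A)} If $\lambda$ is wide and has $p$ distinct part
sizes, then entries up to $\lambda_i+4\lceil\log_2p\rceil$ suffice in row $i$.
This remains true if every cell has its own list of that size
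(Theorem~\ref{thm:wide}). The case $p=1$ is Galvin's solution of the Dinitz
problem \cite{Galvin}.

\medskip\noindent{\bf (B)} Every realizable degree-specification with largest
degree $\Delta$ has a properly edge-coloured realization in which, for every
$r$, the first $r+4\lceil\log_2\Delta\rceil+4$ colours cover at least as many
edges as any $r$ matchings of any realization (Theorem~\ref{thm:main}). In
particular, the Latin tableau conjecture holds with this shift for every
diagram.

\medskip\noindent{\bf (C)} Suppose that $m_S$, $m_T$ and $\mu$ all have sum
$\gamma$, and that each of them decreases to zero in steps of at most $g$. Then
\eqref{eq:cond} guarantees a packing that exceeds none of the prescribed
degrees and sizes and misses only $O(g\log^4\gamma)$ edges in total
(Theorem~\ref{thm:gaps}).

\medskip
We do not prove that the error terms can be omitted.

The linear relaxation of our problem is a three-index transportation problem
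with prescribed line sums. Such problems can encode arbitrary linear programs
\cite{DO}, and their classical cut conditions are in general not sufficient
(see \cite{Vlach}). In Section~\ref{sec:frac} we show that the cut conditions
do suffice when the line sums are log-submodular, and that the solution can
then be chosen log-submodular too. The proof combines iterative proportional
fitting \cite{Csiszar} with the composition formula of total positivity
\cite{Karlin}.

The log-submodularity of the solution is what our rounding needs. A network
flow can control one chain of sets in each row and one in each column.
Log-submodularity ensures that these chains control all the colours at once.
This is shown in Section~\ref{sec:round}. The rounded colouring is not yet
proper. It is made proper by Galvin's method in Section~\ref{sec:wide}, and by
alternating paths in Section~\ref{sec:match}.

\subsection{Notions and notation}

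We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and
$\wt m(X)=\sum_{v\in X}m(v)$. For a matrix $A$, the sum of the entries in
$X\times Y$ is $A(X,Y)$. A matrix $u$ with linearly ordered index sets is
{\bf supermodular} if
$$u(i,j)+u(i',j')\ge u(i,j')+u(i',j)\quad\text{for all } i<i',\ j<j'.$$
A non-negative matrix $A$ is {\bf log-submodular} if
$$A(i,j)A(i',j')\le A(i,j')A(i',j)\quad\text{for all } i<i',\ j<j'.$$
A {\bf section} of a three-dimensional array is a matrix obtained by fixing one
index. A {\bf margin} is a matrix obtained by summing over one index. Initial
segments of an ordered set may be empty.

A {\bf degree-specification} $m=(m_S,m_T)$ consists of non-negative integers
with $\wt m_S(S)=\wt m_T(T)=\gamma\ge1$. It is {\bf realizable} if some simple
bigraph {\bf fits} it, that is, has these degrees. We number $S$ and $T$ so
that $m_S$ and $m_T$ are non-increasing, and we assume
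$\mu_1\ge\dots\ge\mu_k\ge0$. The elements of $S\times T$ are {\bf cells}. The
cells at a node of $S$ form a {\bf row}, those at a node of $T$ form a
{\bf column}, and both are called {\bf lines}. Each line inherits an order from
the numbering.

The {\bf diagram} of a partition $\lambda$ is $\{(i,j):1\le j\le\lambda_i\}$.
A partition $\nu$ {\bf dominates} its conjugate $\nu'$ if
$\wt\nu([b])\ge\wt{\nu'}([b])$ for all $b$. A colouring of a set of cells is
{\bf proper} if no colour is repeated in a line.

\section{Background results}

\subsection{The necessary condition}

For an integer $r\ge0$, let
\begin{equation}\label{eq:alpha}
\alpha_r:=\min\{\gamma-\wt m_S(X)-\wt m_T(Y)+|X||Y|+r(|X|+|Y|):\
X\subseteq S,\ Y\subseteq T\}.
\end{equation}
A simple bigraph fitting $m$ has at most $\gamma-\wt m_S(X)-\wt m_T(Y)+|X||Y|$
edges avoiding $X\cup Y$, and a matching has at most $|X|+|Y|$ other edges.
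Hence any $r$ matchings of such a graph cover at most $\alpha_r$ edges.
Condition \eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:cond2}
\mu_1+\dots+\mu_r\le\alpha_r\quad(r=0,1,\dots,k),
\end{equation}
and is therefore necessary. The sequence $\alpha_r$ is concave and
non-decreasing. It equals $\gamma$ once $r$ reaches the largest degree, and
$\alpha_0=0$ if $m$ is realizable.

\subsection{Edge-colourings of bigraphs}

Suppose that a set of cells is linearly ordered by $\prec$. For a cell $e$, let
$$d^\prec(e):=|\{f\prec e: f\text{ is in the column of }e\}|
+|\{f\succ e: f\text{ is in the row of }e\}|.$$
Galvin's stable matching argument gives the following.

\begin{theorem}[Galvin \cite{Galvin}]\label{thm:galvin}
If every cell $e$ has a list of more than $d^\prec(e)$ colours, then there is a
proper colouring from the lists.
\end{theorem}

The next lemma is the key step in a theorem of Borodin, Kostochka and Woodall
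\cite{BKW}. We recall its proof.

\begin{lemma}\label{lem:bkw}
The edges of a simple bigraph $G$ can be ordered so that
$d^\prec(ij)<\max\{d_G(i),d_G(j)\}$ for every edge $ij$.
\end{lemma}

\begin{proof}
Use induction on the number of edges, and delete isolated nodes. Interchanging
$S$ and $T$ while reversing the order preserves $d^\prec$, so we may assume
$|S|\ge|T|\ge1$. Let $X\subseteq S$ be a minimal non-empty set with at most
$|X|$ neighbours. By Hall's theorem, some matching $M$ matches $X$ onto its set
of neighbours. Order $G-M$ by induction and put $M$ last. The edges of $M$
satisfy the bound. For another edge $ij$, adding $M$ increases $d^\prec(ij)$
only if $i\in X$. In that case $d^\prec(ij)$ and both degrees increase by one.
\end{proof}

We need the exchange argument of Folkman and Fulkerson \cite{FF} in a defect
form.

\begin{lemma}\label{lem:balance}
Let $M_1,\dots,M_k$ be disjoint matchings with
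$\sum_{t\le r}(|M_t|-\mu_t)\ge-D$ for $r=0,\dots,k$. Then their union can be
partitioned into matchings $M'_1,\dots,M'_k$ with
$\sum_t(\mu_t-|M'_t|)^+\le D$.
\end{lemma}

\begin{proof}
Suppose that $|M_s|>\mu_s$ and $|M_t|<\mu_t$ for some $s<t$, and choose $t-s$
minimal. Since $|M_s|\ge|M_t|+2$, an exchange along an alternating path
decreases $|M_s|$ and increases $|M_t|$ by one. The matchings between $s$ and
$t$ have their prescribed sizes, so the hypothesis is preserved. The total
deficit decreases. When no such pair is left, every deficit precedes every
surplus, and the hypothesis bounds the total deficit by $D$.
\end{proof}

\begin{theorem}[de Werra \cite{deWerra}]\label{thm:dewerra}
For every integer $q\ge1$, the edges of a bipartite multigraph can be
partitioned into $q$ classes whose sizes differ by at most one, so that each
class has at most $\lceil d(v)/q\rceil$ edges at every node $v$.
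\end{theorem}

\subsection{Rounding}

A {\bf rounding} of a real vector replaces each entry by its floor or its
ceiling. The first result below is a standard consequence of the integrality of
network flows; see Knuth \cite{Knuth} and Doerr et al.\ \cite{Doerr}.

\begin{theorem}\label{thm:flow}
Every real function on a set of cells has a rounding that changes the sum over
each initial segment of each line by less than $1$.
\end{theorem}

\begin{theorem}[Beck and Fiala \cite{BeckFiala}]\label{thm:bf}
If each coordinate belongs to at most $t$ members of a set-system, then every
real vector has a rounding that changes the sum over each member by at most
$t$.
\end{theorem}

\section{Arrays with log-submodular margins}\label{sec:frac}

\subsection{The cut condition}

Let $I,J,K$ be finite non-empty ordered sets. Let $A,B,C$ be matrices on
$I\times J$, $J\times K$, $I\times K$, respectively. We call them
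{\bf consistent} if for all $i,j,k$
$$A(i,J)=C(i,K)=:a_i,\qquad A(I,j)=B(j,K)=:b_j,\qquad B(J,k)=C(I,k)=:c_k.$$
Let $\Gamma$ be their common total. Consistent matrices are the margins of the
array
$$x^0(i,j,k):=\frac{A(i,j)}{|K|}+\frac{B(j,k)}{|I|}+\frac{C(i,k)}{|J|}
-\frac{a_i}{|J||K|}-\frac{b_j}{|I||K|}-\frac{c_k}{|I||J|}
+\frac{\Gamma}{|I||J||K|},$$
which may have negative entries. For $X\subseteq I$, $Y\subseteq J$,
$Z\subseteq K$, let $\chi_{X,Y,Z}$ be the indicator function of
$$(X\times Y\times Z)\ \cup\ ((I-X)\times(J-Y)\times(K-Z)).$$
Every array $x$ with margins $A,B,C$ satisfies
\begin{equation}\label{eq:cut}
\langle x,\chi_{X,Y,Z}\rangle=A(X,Y)+B(J-Y,K-Z)-C(X,K-Z).
\end{equation}

\begin{theorem}\label{thm:array}
Let $A,B,C$ be consistent, strictly positive and log-submodular. The following
are equivalent.

\noindent{\bf (A)} Some non-negative array has margins $A,B,C$.

\noindent{\bf (B)} The right-hand side of \eqref{eq:cut} is non-negative for
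all initial segments $X,Y,Z$.

\noindent{\bf (C)} Some non-negative array with log-submodular sections has
margins $A,B,C$.
\end{theorem}

\begin{proof}
Only (B) $\Rightarrow$ (C) needs proof. For matrices $u,v,w$ on $I\times J$,
$J\times K$, $I\times K$, put
$$\varphi(i,j,k):=u(i,j)+v(j,k)+w(i,k),\qquad
L(u,v,w):=\langle A,u\rangle+\langle B,v\rangle+\langle C,w\rangle
=\langle x^0,\varphi\rangle .$$

\begin{claim}\label{cl:comp}
If $v$ and $w$ are supermodular, then so are the matrices on $I\times J$ with
entries
$$\log\sum_ke^{-v(j,k)-w(i,k)}\qquad\text{and}\qquad\max_k\,(-v(j,k)-w(i,k)).$$
\end{claim}

\begin{proof}
All $2\times2$ minors of the entrywise exponentials $e^{-v}$ and $e^{-w}$ are
non-positive. By the Cauchy--Binet formula, all $2\times2$ minors of the matrix
$\sum_ke^{-w(i,k)}e^{-v(j,k)}$ are non-negative. This is the first assertion.
For the second, apply the first to $tv$ and $tw$, divide by $t$, and let
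$t\to\infty$.
\end{proof}

\begin{claim}\label{cl:dual}
If $u,v,w$ are supermodular and $\varphi\ge0$, then $L(u,v,w)\ge0$.
\end{claim}

\begin{proof}
Subtract $\min_k\varphi(i,j,k)$ from each $u(i,j)$. The new $u$ is supermodular
by Claim~\ref{cl:comp}. Then subtract $\min_i\varphi(i,j,k)$, computed with the
new $u$, from each $v(j,k)$. Neither step increases $L$, makes $\varphi$
negative, or destroys a zero of $\varphi$. Thus $u$ and $w$ are supermodular,
and each of the functions $\varphi(i,j,\cdot)$ and $\varphi(\cdot,j,k)$ has
minimum zero. The supermodularity of $v$ will not be used again.

For consecutive elements $a,a+1$ of $I$, write
$$\delta_a(j,k):=\varphi(a+1,j,k)-\varphi(a,j,k)=f_a(j)+g_a(k),$$
where $f_a:=u(a+1,\cdot)-u(a,\cdot)$ and $g_a:=w(a+1,\cdot)-w(a,\cdot)$ are
non-decreasing. We show that
\begin{equation}\label{eq:unimodal}
\text{if $\varphi(i,j,k)=0$, then $\delta_a(j,k)\le0$ for $a<i$ and
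$\delta_a(j,k)\ge0$ for $a\ge i$.}
\end{equation}
Let $a<i$, and choose $k'$ with $\varphi(a+1,j,k')=0$. If $k\le k'$, then
$\delta_a(j,k)\le\delta_a(j,k')\le0$. If $k>k'$, then the supermodularity of
$w$ gives
$$\varphi(a+1,j,k)+\varphi(i,j,k')\le\varphi(a+1,j,k')+\varphi(i,j,k)=0.$$
Hence $\varphi(a+1,j,k)=0$, and again $\delta_a(j,k)\le0$. The case $a\ge i$
follows by reversing all three orders.

Since $\varphi(\cdot,j,k)$ has a zero, \eqref{eq:unimodal} implies that for all
$i,j,k$
$$\varphi(i,j,k)=\sum_{a<i}\delta_a(j,k)^++\sum_{a\ge i}(-\delta_a(j,k))^+.$$
For real $\theta$, consider the initial segments
$$X_a:=\{i:i\le a\},\qquad Y_{a,\theta}:=\{j:f_a(j)\le\theta\},\qquad
Z_{a,\theta}:=\{k:-g_a(k)>\theta\}.$$
The set of $\theta$ with $j\in Y_{a,\theta}$ and $k\in Z_{a,\theta}$ has length
$(-\delta_a(j,k))^+$. The set of $\theta$ with $j\notin Y_{a,\theta}$ and
$k\notin Z_{a,\theta}$ has length $\delta_a(j,k)^+$. Therefore
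$$\varphi=\sum_a\int_{-\infty}^{\infty}
\chi_{X_a,Y_{a,\theta},Z_{a,\theta}}\,d\theta .$$
Now \eqref{eq:cut} and (B) give $L=\langle x^0,\varphi\rangle\ge0$.
\end{proof}

Consider the function
$$\Phi(u,v,w):=\sum_{i,j,k}e^{-\varphi(i,j,k)}+L(u,v,w)$$
on the triples of supermodular matrices. Let $\sigma:=\min\varphi$.
Claim~\ref{cl:dual}, applied to $(u-\sigma,v,w)$, gives $L\ge\sigma\Gamma$.
Thus $\Phi\ge e^{-\sigma}+\sigma\Gamma$, so $\Phi$ is bounded from below.

Let $\hat A,\hat B,\hat C$ be the margins of the array $e^{-\varphi}$, and put
$$u'(i,j):=u(i,j)+\log\frac{\hat A(i,j)}{A(i,j)}
=\log\sum_ke^{-v(j,k)-w(i,k)}-\log A(i,j).$$
This matrix is supermodular, by Claim~\ref{cl:comp} and the log-submodularity
of $A$. With $\eta(t):=t-1-\log t\ge0$, we have
$$\Phi(u,v,w)-\Phi(u',v,w)=\sum_{i,j}A(i,j)\,\eta\bigl(\hat A(i,j)/A(i,j)\bigr).$$
Take a sequence of supermodular triples along which $\Phi$ tends to its
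infimum. The last expression must tend to zero, and hence $\hat A\to A$. By
symmetry, $\hat B\to B$ and $\hat C\to C$. The arrays $e^{-\varphi}$ are
therefore bounded, and their sections are log-submodular. Any limit point
satisfies (C).
\end{proof}

\subsection{Monotone fractional packings}

Suppose that each cell $e$ of some set has a probability distribution $\pi_e$
on a common interval of integers. We call the system $\pi$ {\bf monotone} if
\begin{equation}\label{eq:mono}
\pi_e(s)\pi_f(t)\le\pi_e(t)\pi_f(s)\quad
\text{whenever $s<t$ and $e$ precedes $f$ in a line.}
\end{equation}
Merging consecutive values into one preserves monotonicity. In the next theorem
the value $t\ge1$ stands for the $t$-th matching, while $0$ means that the cell
is not an edge.

\begin{theorem}\label{thm:frac}
Suppose that $\mu_1+\dots+\mu_k=\gamma$ and that \eqref{eq:cond} holds. Then
there is a monotone system $(\pi_e:e\in S\times T)$ on $\{0,1,\dots,k\}$ with
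the following properties. For the line $\Lambda$ of any node $v$, and for any
$t\in[k]$,
$$\sum_{e\in\Lambda}\wt\pi_e([k])=m(v),\qquad
\sum_{e\in\Lambda}\pi_e(t)\le1,\qquad
\sum_{e\in S\times T}\pi_e(t)=\mu_t .$$
\end{theorem}

\begin{proof}
Append zeros to $m_S$, $m_T$ and $\mu$ until they have a common length $n$
exceeding all their terms. Let $I=J=K=\{0,\dots,n\}$ and $0<\varepsilon\le1$.
Each of $A,B,C$ has entry $\varepsilon$ at $(0,0)$, and entry $1$ where both
indices are positive. For $i,j,t\ge1$, put
$$A(i,0)=C(i,0)=n-m_S(i),\quad A(0,j)=B(j,0)=n-m_T(j),\quad
B(0,t)=C(0,t)=n-\mu_t.$$
These matrices are positive and consistent. They are log-submodular because the
three sequences are non-increasing.

If one of $X,Y,Z$ is empty, then \eqref{eq:cut} equals a sum of entries of one
margin. For $X=\{0,\dots,a\}$, $Y=\{0,\dots,b\}$, $Z=\{0,\dots,c\}$ we have
\begin{align*}
A(X,Y)&=\varepsilon+ab+n(a+b)-\wt m_S([a])-\wt m_T([b]),\\
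B(J-Y,K-Z)&=(n-b)(n-c),\\
C(X,K-Z)&=(a+n)(n-c)-\gamma+\wt\mu([c]).
\end{align*}
So \eqref{eq:cut} equals
$\varepsilon+\gamma+ab+bc+ca-\wt m_S([a])-\wt m_T([b])-\wt\mu([c])$. This is
positive by \eqref{eq:cond2}, since extending a segment over appended zeros
cannot decrease it.

Apply Theorem~\ref{thm:array}, and let $x$ be a limit point of the resulting
arrays as $\varepsilon\to0$. The entries of $x$ with two zero indices vanish.
For $i\ge1$ we obtain
$$\sum_{j,t\ge1}x(i,j,t)=C(i,[n])-A(i,0)=m_S(i),$$
and similarly in the other two directions. In particular, these sums vanish for
the appended indices. Thus $\pi_{ij}(t):=x(i,j,t)$ has the required properties.
Monotonicity follows from the log-submodularity of the sections.
\end{proof}

\section{Rounding a monotone system}\label{sec:round}

A {\bf selection} from $\pi$ assigns to every cell $e$ a value $\tau(e)$ with
$\pi_e(\tau(e))>0$. Its {\bf error} at a line $\Lambda$ and a threshold $t$ is
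$$\Bigl|\ |\{e\in\Lambda:\tau(e)\le t\}|-\sum_{e\in\Lambda}\sum_{s\le t}\pi_e(s)\ \Bigr|.$$

\begin{theorem}\label{thm:round}
{\bf (A)} A monotone system on $[q]$ has a selection all of whose errors are at
most $2\lceil\log_2q\rceil$.

\noindent{\bf (B)} A monotone system on $\{0,1,\dots,q\}$ has a selection all
of whose errors are at most $2\lceil\log_2q\rceil+2$, and whose errors at the
threshold $0$ are less than $1$.
\end{theorem}

\begin{proof}
(A) Halve the interval $[q]$ repeatedly, so that only singletons remain after
$\lceil\log_2q\rceil$ rounds. During this process each cell $e$ belongs to one
of the current intervals $Q$, with $\wt\pi_e(Q)>0$. Its current distribution is
$\pi_e$ conditioned on $Q$. Let $F_e(t\,|\,Q)$ be the conditional probability
of a value at most $t$. The {\bf load} of $(\Lambda,t)$ is the sum of these
current probabilities over $e\in\Lambda$. The final intervals define a
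selection, and its error is the absolute value of the total change in the load.

When $Q$ is split into a lower part $Q_1$ and an upper part $Q_2$, put
$y_e:=\wt\pi_e(Q_1)/\wt\pi_e(Q)$ for the cells belonging to $Q$. Let $\hat y$
be a rounding given by Theorem~\ref{thm:flow}. Move $e$ to $Q_1$ if
$\hat y_e=1$, and to $Q_2$ otherwise. The new interval of $e$ has positive
probability.

This step can change the load of $(\Lambda,t)$ only if both $t$ and $t+1$ lie
in $Q$. The change is then
$$\sum_e(\hat y_e-y_e)h_e,\qquad h_e:=F_e(t\,|\,Q_1)-F_e(t\,|\,Q_2)\in[0,1],$$
where $e$ runs over the cells of $\Lambda$ that belong to $Q$ and have
$0<y_e<1$. Summing \eqref{eq:mono} over the values on the two sides of $t$
shows that $F_e(t\,|\,Q_1)$ and $F_e(t\,|\,Q_2)$ are both non-decreasing along
$\Lambda$. One of the two is constant: the second is $0$ if $t\in Q_1$, and the
first is $1$ if $t\in Q_2$. Hence $h_e$ is monotone along $\Lambda$.

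Consequently each set $\{e:h_e>\theta\}$ is an initial or a final segment of
these cells. The sum of $\hat y-y$ over such a segment has absolute value less
than $2$. Integration over $\theta\in[0,1]$ shows that the load changes by at
most $2$. In each round at most one interval contains both $t$ and $t+1$, and
(A) follows.

(B) Begin with one additional round, which separates $\{0\}$ from $[q]$. It
changes the load of $(\Lambda,0)$ by the sum of $\hat y-y$ over $\Lambda$,
which is less than $1$ in absolute value. No later round affects this load.
\end{proof}

\section{Latin fillings of wide partitions}\label{sec:wide}

The following lemma is close to the flow reformulation of wideness in
\cite{CFGV}.

\begin{lemma}\label{lem:wide}
If $\lambda$ is wide, then \eqref{eq:cond} holds for $m_S=\lambda$ and
$m_T=\mu=\lambda'$.
\end{lemma}

\begin{proof}
By \eqref{eq:cond2}, we have to prove that
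$\wt\lambda([a])+\wt{\lambda'}([b])+\wt{\lambda'}([c])\le\gamma+ab+bc+ca$ for
all $a,b,c\ge0$. We have $\wt{\lambda'}([b])=\sum_i\min\{\lambda_i,b\}$ and
$\wt\lambda([a])-a(b+c)\le\sum_i(\lambda_i-b-c)^+$. So it is enough to show
$$\sum_i\bigl(\min\{\lambda_i,b\}-(\lambda_i-c)^++(\lambda_i-b-c)^+\bigr)\le bc.$$
The parts of size at least $b+c$ contribute zero. Let $\nu$ consist of the
other parts. Since $\nu$ dominates $\nu'$,
$$\sum_i\min\{\nu_i,b\}=\wt{\nu'}([b])\le\wt\nu([b])\le bc+\sum_i(\nu_i-c)^+,$$
as required.
\end{proof}

\begin{theorem}\label{thm:wide}
Let $\lambda$ be a wide partition with $p$ distinct part sizes. Suppose that
every cell in row $i$ of its diagram has a list of
$\lambda_i+4\lceil\log_2p\rceil$ colours. Then the diagram has a proper
colouring from the lists. In particular, it has a proper colouring by positive
integers in which the entries of row $i$ are at most
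$\lambda_i+4\lceil\log_2p\rceil$.
\end{theorem}

\begin{proof}
Let $\pi$ be given by Lemma~\ref{lem:wide} and Theorem~\ref{thm:frac}. Consider
any matrix with entries in $[0,1]$, row sums $\lambda$ and column sums
$\lambda'$. Its first $b$ columns have total $\sum_i\min\{\lambda_i,b\}$, so
row $i$ contributes exactly $\min\{\lambda_i,b\}$ to them, for every $b$. The
matrix is therefore the indicator of the diagram. Apply this to the matrices
$\wt\pi_{ij}([\lambda_1])$ and $\sum_j\pi_{ij}(t)$, where $t\ge1$. We find that
only the cells of the diagram give positive probability to non-zero values. For
such a cell, $\pi_{ij}$ is concentrated on $[\lambda_i]$. Moreover,
$\sum_j\pi_{ij}(t)=1$ for $t\in[\lambda_i]$. From now on we consider only the
cells of the diagram.

Let $\ell_1<\dots<\ell_p$ be the part sizes, and let $\ell_0=0$. For each
$s\in[p]$, merge the values $\ell_{s-1}+1,\dots,\ell_s$ into a single value
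$s$. Theorem~\ref{thm:round}(A) gives a selection $\tau$ with errors at most
$\kappa:=2\lceil\log_2p\rceil$. Let $\rho_i(s)$ and $c_j(s)$ be the numbers of
cells with $\tau\le s$ in row $i$ and in column $j$, respectively. Then
\begin{equation}\label{eq:counts}
c_j(s)\le\ell_s+\kappa\quad\text{for all }s,\qquad
\rho_i(s)\ge\ell_s-\kappa\quad\text{if }\ell_s\le\lambda_i .
\end{equation}

Order the cells by increasing $\tau$. Within each class $\tau^{-1}(s)$, use the
order of Lemma~\ref{lem:bkw}. Let $e=(i,j)$ and $s=\tau(e)$. Since $\tau$ is a
selection, $\ell_s\le\lambda_i$. By \eqref{eq:counts},
\begin{align*}
d^\prec(e)&<c_j(s-1)+\bigl(\lambda_i-\rho_i(s)\bigr)
+\max\{c_j(s)-c_j(s-1),\ \rho_i(s)-\rho_i(s-1)\}\\
&=\lambda_i+\max\{c_j(s)-\rho_i(s),\ c_j(s-1)-\rho_i(s-1)\}
\ \le\ \lambda_i+2\kappa .
\end{align*}
Theorem~\ref{thm:galvin} completes the proof.
\end{proof}

Erasing the entries of row $i$ that exceed $\lambda_i$ gives the following.

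\begin{corollary}
The diagram of a wide partition with $p$ distinct part sizes has a proper
partial colouring in which row $i$ uses only the colours $1,\dots,\lambda_i$
and has at most $4\lceil\log_2p\rceil$ empty cells.
\end{corollary}

\section{Packing matchings in degree-specified bigraphs}\label{sec:match}

\subsection{From chains of subgraphs to matchings}

By K\H onig's theorem, a bigraph of maximum degree $r$ is the union of $r$
matchings. We need a version that treats a whole chain of subgraphs at once.

\begin{lemma}\label{lem:chain}
Let $G$ be a bigraph of maximum degree $\Delta$, and let $\cal H$ be a chain of
subsets of its edge-set. Then $G$ has a proper edge-colouring with colours
$1,\dots,\Delta$ such that, whenever $H\in\cal H$ has maximum degree at most
$r$, at least $|H|$ edges of $G$ have colour at most $r$.
\end{lemma}

\begin{proof}
Order the edges so that the members of $\cal H$ are initial segments. At each
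node, label the ends of the incident edges $1,2,\dots$ in this order. Let $N_r$
be the number of edges whose two labels are both at most $r$. Then $N_r\ge|H|$
for $H$ and $r$ as in the statement. Call an edge {\bf uniform} if its two
labels agree. It suffices to show that, as long as some edge is not uniform, we
can increase the number of uniform edges without decreasing any $N_r$, keeping
the labels at each node distinct.

Let $e=uv$ have label $a$ at $u$ and label $b>a$ at $v$. Let $P$ be the
component of $v$ in the graph of the uniform edges labelled $a$ or $b$. It is a
path starting at $v$, possibly with no edges, whose labels are $a,b,a,\dots$.
Every node of $P$ on the side of $u$ is incident to a uniform edge labelled
$a$. Hence $u$ is not on $P$.

Interchange the labels $a$ and $b$ at every node of $P$. The edge $e$ becomes
uniform, and the edges of $P$ stay uniform. At most one other edge $f$ is
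affected. It meets the last node of $P$ and was not uniform.

The number $N_r$ can change only if $a\le r<b$. In this case $e$ increases it
by one. If $P$ has even length, then its edges contribute zero in total, and
$f$ contributes at least $-1$. If $P$ has odd length, then its edges contribute
$-1$, while the label of $f$ changes from $b$ to $a$, which causes no loss.
\end{proof}

\subsection{Arbitrary degree-specifications}

\begin{theorem}\label{thm:main}
Let $m$ be a realizable degree-specification with largest degree $\Delta$, and
let $h:=4\lceil\log_2\Delta\rceil+4$. Then there is a simple bigraph $G$
fitting $m$, and a partition of its edge-set into matchings
$M_1,\dots,M_\Delta$, such that
$$|M_1|+\dots+|M_{r+h}|\ge\alpha_r\quad\text{for every }r\ge0 .$$
Here $M_t:=\emptyset$ for $t>\Delta$.
\end{theorem}

\begin{proof}
Put $\mu_t:=\alpha_t-\alpha_{t-1}$ for $t\in[\Delta]$. This sequence is
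non-increasing, has sum $\gamma$, and satisfies \eqref{eq:cond2} with equality.
Let $\pi$ be given by Theorem~\ref{thm:frac}, and let $\tau$ be given by
Theorem~\ref{thm:round}(B). The errors of $\tau$ are at most $\kappa:=h/2$.

Let $G$ consist of the cells with $\tau\ge1$. The errors at the threshold $0$
are integers less than $1$, so $G$ fits $m$. Let
$H_r:=\{e:1\le\tau(e)\le r\}$. The maximum degree of $H_r$ is at most
$r+\kappa$.

\begin{claim}\label{cl:size}
$|H_r|\ge\alpha_{r-\kappa}$ for every $r\ge\kappa$.
\end{claim}

\begin{proof}
For $r\ge\Delta$ we have $|H_r|=\gamma$, so let $r<\Delta$. Let $X,Y$ attain
the minimum in \eqref{eq:alpha}. Put $y(e):=\wt\pi_e([r])$ and
$z(e):=\wt\pi_e([\Delta])$. Then
\begin{align*}
\alpha_r=y(S,T)&=y(X,T)+y(S,Y)-y(X,Y)+y(S-X,T-Y)\\
&\le r(|X|+|Y|)+z(S-X,T-Y)\\
&=r(|X|+|Y|)+\gamma-\wt m_S(X)-\wt m_T(Y)+z(X,Y)\ \le\ \alpha_r .
\end{align*}
Thus equality holds throughout. This means that $y$ has sum $r$ on the line of
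each node of $X\cup Y$, that $y=0$ and $z=1$ on $X\times Y$, and that $y=z$ on
$(S-X)\times(T-Y)$.

It follows that each node of $X\cup Y$ has degree at least $r-\kappa$ in $H_r$.
Since $\tau$ is a selection, every cell of $X\times Y$ belongs to $G$ but not
to $H_r$. Hence $G$ has exactly $\gamma-\wt m_S(X)-\wt m_T(Y)+|X||Y|$ edges
avoiding $X\cup Y$. All of these belong to $H_r$, because $y=z$ on them.
Therefore
$$|H_r|\ge\gamma-\wt m_S(X)-\wt m_T(Y)+|X||Y|+(r-\kappa)(|X|+|Y|)
\ge\alpha_{r-\kappa}.\qedhere$$
\end{proof}

By the claim, $H_{r+\kappa}$ has at least $\alpha_r$ edges. Its maximum degree
is at most $r+h$. Apply Lemma~\ref{lem:chain} to the chain of the sets $H_r$.
\end{proof}

The only simple bigraph fitting $(\lambda,\lambda')$ is the diagram of
$\lambda$. We obtain the Latin tableau conjecture up to the shift $h$.

\begin{corollary}\label{cor:ltc}
Every Young diagram fitting in a $\Delta\times\Delta$ square has a proper
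colouring in which, for every $r$, the first $r+4\lceil\log_2\Delta\rceil+4$
colours cover at least as many cells as any proper partial colouring with $r$
colours.
\end{corollary}

For prescribed sizes the result takes the following form.

\begin{corollary}\label{cor:sizes}
If \eqref{eq:cond} holds and $\Delta$ is the largest degree, then some simple
bigraph fitting $m$ includes disjoint matchings $M_1,\dots,M_k$ with
$|M_t|\le\mu_t$ for all $t$, and
$$\sum_t(\mu_t-|M_t|)\le(4\lceil\log_2\Delta\rceil+4)\,\mu_1 .$$
\end{corollary}

\begin{proof}
By \eqref{eq:cond} and the Gale--Ryser theorem, $m$ is realizable. By
\eqref{eq:cond2}, the first $k$ matchings of Theorem~\ref{thm:main} satisfy the
hypothesis of Lemma~\ref{lem:balance} with $D=h\mu_1$. Apply that lemma and
remove the surplus edges from the matchings.
\end{proof}

\subsection{Sequences without large gaps}

The loss in Corollary~\ref{cor:sizes} amounts to a logarithmic number of
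matchings. If the three sequences decrease gradually and the degrees are
treated as upper bounds, then it can be reduced to a polylogarithmic number of
edges.

\begin{theorem}\label{thm:gaps}
Suppose that $m_S$, $m_T$ and $\mu$ have the same sum $\gamma\ge2$ and satisfy
\eqref{eq:cond}. Suppose also that in each of the three sequences, with a zero
appended, consecutive terms differ by at most $g$. Then there are disjoint
matchings $M_1,\dots,M_k\subseteq S\times T$ with $|M_t|\le\mu_t$ whose union
has degree at most $m(v)$ at every node $v$ and has at least
$\gamma-O(g\log^4\gamma)$ edges. The implied constant is absolute.
\end{theorem}

\begin{proof}
Record an edge $ij$ of $M_t$ as the triple $(i,j,t)$. A family of disjoint
matchings then becomes a partial Latin square, that is, a set of triples no two
of which agree in two coordinates. The three coordinates play symmetric roles.

Put $N:=\gamma+1$, $\ell:=\lceil\log_2N\rceil+1$ and $\kappa:=4\ell^4$. Let
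$\beta$ be the least positive multiple of $216$ for which
$\omega:=\beta^2/216$ is at least $5184\kappa$. Then $\beta^2=O(\log^4\gamma)$.
Extend each sequence by zeros to length $N\beta$, and divide its indices into
$N$ consecutive blocks of size $\beta$. Take $\pi$ from Theorem~\ref{thm:frac}.
Sum the numbers $\pi_{ij}(t)/216$, $t\ge1$, over each triple of blocks. We
obtain an array $y$ on $[N]^3$ whose margins have entries at most $\omega$. It
vanishes whenever an index equals $N$.

A {\bf corner sum} of an $N\times N$ matrix is its sum over a set
$[a]\times[b]$. Each such set is a disjoint union of at most $\ell^2$ products
of dyadic intervals, and each entry lies in at most $\ell^2$ such products. By
Theorem~\ref{thm:bf}, $y$ has a rounding $\hat y$ that changes each corner sum
of each margin by at most $3\ell^4$. The same theorem rounds each margin of $y$
separately, with corner errors at most $\ell^4$. So for each margin $U$ of
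$\hat y$ there is an integral matrix $V\le\omega$ such that all corner sums of
$U-V$ have absolute value at most $\kappa$. In particular,
$U\le\omega+4\kappa$.

Let $P$ be the $N\times N$ tridiagonal matrix with diagonal $5,4,\dots,4,5$ and
with ones next to the diagonal. The indicator vectors of initial segments
satisfy
\begin{equation}\label{eq:P}
P{\bf1}_{[a]}={\bf1}_{[a-1]}+4\cdot{\bf1}_{[a]}+{\bf1}_{[a+1]}\quad(1\le a<N),
\qquad P{\bf1}_{[N]}=6\cdot{\bf1}_{[N]} .
\end{equation}
Let $z:=(P\otimes P\otimes P)\hat y$. The margin of $z$ corresponding to $U$ is
$6PUP$. We have $6PVP\le\beta^2$. By \eqref{eq:P}, the corner sums $E(a,b)$ of
$6PUP-6PVP$ satisfy $|E(a,b)|\le216\kappa$.

\begin{claim}\label{cl:switch}
There is a non-negative integral array $z'$ whose sections have the same totals
as those of $z$, and whose margins have entries at most $\beta^2$.
\end{claim}

\begin{proof}
We describe the correction for one margin, and apply it to all three. Let
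$1\le a,b<N$. A {\bf switch} at $(a,b)$ adds
$\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the
positions $\{a,a+1\}\times\{b,b+1\}$ of one section parallel to the margin. It
changes the corner sum of the margin at $(a,b)$ by $\pm1$. It leaves unchanged
all other corner sums, the other two margins, and the totals of all sections.

Call a position $(i,j)$ of the margin {\bf heavy} if $U(i,j)\ge\omega/2$. In
this case $i,j<N$. Its corners are the pairs in $\{i-1,i\}\times\{j-1,j\}$ with
positive coordinates. At each pair $(a,b)$ that is a corner of a heavy
position, perform $|E(a,b)|$ switches so as to cancel $E(a,b)$. Afterwards the
margin agrees with $6PVP$ at every heavy position. At any other position, the
entry of $U$ there has weight at least $16$ out of $36$ in $PUP$. So the new
margin is at most
$$6\bigl(16\cdot\omega/2+20(\omega+4\kappa)\bigr)+4\cdot216\kappa
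=168\omega+1344\kappa\le\beta^2 .$$

It remains to choose the sections so that no entry becomes negative. Regard
$\hat y$ as a collection of units. Each unit contributes at least $1$ to every
entry of $z$ whose indices differ from its own by at most one. A unit lying
over $(i,j)$ can therefore pay for one switch, of either sign, at any corner of
$(i,j)$, performed in the section of that unit. A heavy position needs at most
$864\kappa$ switches and has at least $\omega/2\ge3\cdot864\kappa$ units over
it. A unit lies over at most three heavy positions, one in each margin. By
Hall's theorem, all switches can be paid for by distinct units.
\end{proof}

We now split the blocks, as in Hilton's reconstruction of Latin squares
\cite{Hilton}. Regard $z'$ as a multiset of triples. For each block of the
first coordinate, its triples form a bipartite multigraph on the other two
coordinates. Distribute them among the $\beta$ indices of the block by
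Theorem~\ref{thm:dewerra}. Then do the same for the second and for the third
coordinate. Initially a pair of coordinate values occurs at most $\beta^2$
times. This bound is divided by $\beta$ when either of the two coordinates is
split. So the result is a partial Latin square. Within a block, the numbers of
occurrences of the indices differ by at most one.

Let $R(a):=\wt m_S([a])$, and let $R'(a)$ be the number of triples with first
coordinate at most $a$. We have $|R'(N\beta)-\gamma|\le216\kappa$. For
$1\le a<N$, \eqref{eq:P} shows that $R'(a\beta)$ is within $216\kappa$ of
$$\tfrac16\bigl(R((a-1)\beta)+4R(a\beta)+R((a+1)\beta)\bigr).$$
By the hypothesis on consecutive terms, this is within $g\beta^2$ of
$R(a\beta)$. Inside a block, $R$ and $R'$ differ from their linear
interpolations by at most $g\beta^2$ and $\beta$, respectively. Hence
$|R'-R|\le D$ everywhere, where $D=O(g\beta^2)$. The same holds for the other
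two coordinates.

The triples with a given first coordinate form a matching on the other two
coordinates. Apply Lemma~\ref{lem:balance} to these matchings, with target
sizes $m_S$. This does not change the numbers of occurrences in the other two
coordinates, so we can treat those in the same way afterwards. In each
coordinate the total deficit is now at most $D$. The number of triples is
within $D$ of $\gamma$, so the total surplus in each coordinate is at most
$2D$. Deleting at most $6D$ triples removes every surplus and leaves at least
$\gamma-7D$ triples.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGK} R. Aharoni, E. Berger, H. Guo and D. Kotlar, 2-covers of wide
Young diagrams, arXiv:2311.17670.

\bibitem{AKW} J. Allsop, D. Kotlar and I. M. Wanless, Outline rectangles,
allocations, and Latin Young diagrams, arXiv:2511.10548.

\bibitem{BeckFiala} J. Beck and T. Fiala, ``Integer-making'' theorems,
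{\it Discrete Appl. Math.} 3 (1981), 1--8.

\bibitem{BF} K. B\'erczi and A. Frank, Supermodularity in unweighted graph
optimization I: Branchings and matchings, arXiv:1608.05722.

\bibitem{BKW} O. V. Borodin, A. V. Kostochka and D. R. Woodall, List edge and
list total colourings of multigraphs, {\it J. Combin. Theory Ser. B} 71 (1997),
184--204.

\bibitem{CFGV} T. Y. Chow, C. K. Fan, M. X. Goemans and J. Vondr\'ak, Wide
partitions, Latin tableaux, and Rota's basis conjecture, {\it Adv. Appl. Math.}
31 (2003), 334--358.

\bibitem{CT} T. Y. Chow and M. G. Tiefenbruck, The Latin tableau conjecture,
arXiv:2408.04086.

\bibitem{Csiszar} I. Csisz\'ar, $I$-divergence geometry of probability
distributions and minimization problems, {\it Ann. Probab.} 3 (1975), 146--158.

\bibitem{Daugherty} S. Daugherty, M. Fahnesock, S. Huxtable, M. Larson,
N. Al Munayes and S. Peacock, Counting and constructing Latin tableaux,
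arXiv:2610.29291.

\bibitem{DO} J. A. De Loera and S. Onn, All linear and integer programs are
slim 3-way transportation programs, {\it SIAM J. Optim.} 17 (2006), 806--821.

\bibitem{Doerr} B. Doerr, T. Friedrich, C. Klein and R. Osbild, Unbiased matrix
rounding, in: {\it SWAT 2006}, Lecture Notes in Comput. Sci. 4059, Springer,
2006.

\bibitem{FF} J. Folkman and D. R. Fulkerson, Edge colorings in bipartite
graphs, in: {\it Combinatorial Mathematics and its Applications}, University of
North Carolina Press, 1969, 561--577.

\bibitem{Galvin} F. Galvin, The list chromatic index of a bipartite multigraph,
{\it J. Combin. Theory Ser. B} 63 (1995), 153--158.

\bibitem{Hilton} A. J. W. Hilton, The reconstruction of Latin squares with
applications to school timetabling and to experimental design, {\it Math.
Programming Study} 13 (1980), 68--77.

\bibitem{Karlin} S. Karlin, {\it Total Positivity}, Vol. I, Stanford University
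Press, 1968.

\bibitem{Knuth} D. E. Knuth, Two-way rounding, {\it SIAM J. Discrete Math.} 8
(1995), 281--290.

\bibitem{Palvolgyi} D. P\'alv\"olgyi, Partitioning to three matchings of given
size is NP-complete for bipartite graphs, {\it Acta Univ. Sapientiae Inform.} 6
(2014), 206--209.

\bibitem{Ryser} H. J. Ryser, The term rank of a matrix, {\it Canad. J. Math.}
10 (1958), 57--65.

\bibitem{Vlach} M. Vlach, Conditions for the existence of solutions of the
three-dimensional planar transportation problem, {\it Discrete Appl. Math.} 13
(1986), 61--78.

\bibitem{deWerra} D. de Werra, Balanced schedules, {\it INFOR} 9 (1971),
230--237.

\end{thebibliography}

\end{document}
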